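# The Critical Gain for Finite-time Consensus of Directed Switching Networks with Unknown Inherent Nonlinear Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the coupling gain that a given network needs for finite-time consensus when its $n$ agents share unknown time-varying dynamics with Lipschitz constant $\gamma$. The network may switch arbitrarily within any bounded family of weighted directed graphs. We derive a comparison equation in which the unknown dynamics do not appear. Under linear coupling, its solution equals the worst-case disagreement over all such dynamics, all state dimensions and all norms. The equation defines a number $\Gamma$, which for a fixed graph with a spanning tree is the reciprocal of a nonlinear Perron eigenvalue. For the algorithm of Cao and Ren, extended radially to vector states, every gain above $\gamma/\Gamma$ gives finite-time consensus, provided that the exponent is close enough to one. For every gain below $\gamma/\Gamma$ and every exponent, some periodic switching and some finite-dimensional dynamics produce unbounded disagreement. We further prove that scalar dynamics already produce unbounded disagreement when the gain is smaller by a factor $O(\log n)$, and that this order cannot be improved.

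## I. Introduction

Consensus algorithms drive networked agents to a common state using relative information only. Non-Lipschitz algorithms can do so in finite time. This is shown for single integrators under undirected graphs in [2], [3], and also under detail-balanced directed graphs in [4].

When the agents have unknown inherent dynamics, the coupling must overcome their tendency to drift apart. In [5], local synchronization is characterized through the Laplacian eigenvalues. In [6], [7], global conditions for directed graphs are obtained from quadratic Lyapunov functions. Conditions for time-varying graphs are given in [8], [9]. In [10], non-Euclidean norms are treated on special graphs. In [1], Cao and Ren combine unknown dynamics, directed switching and finite-time convergence. They restrict attention to scalar states, and propose to compare the network with a system that is free of the unknown term.

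These global conditions are sufficient ones. They do not say which gain a given network actually needs, whether a comparison can be made without loss, or how much is missed by studying scalar states. We answer the three questions for time-varying Lipschitz dynamics.

1. Under linear coupling and any switching signal, the worst-case pairwise distances over all dynamics, dimensions and norms solve a closed integral equation (Theorem 3.1). For a fixed graph with a spanning tree, its stability threshold is given by an eigenvalue problem (Theorem 3.3).
2. Under linear coupling, a switching signal that tolerates all scalar dynamics with a given Lipschitz constant tolerates all vector dynamics, in every norm, with a constant $O(\log n)$ times smaller (Theorem 4.4). The factor does not depend on the weights or on the switching. Its order is optimal (Example 6.1).
3. For any bounded family of graphs under arbitrary switching, the equation gives the exact critical gain for finite-time consensus over all dimensions and norms (Theorem 5.2). For scalar states it gives the critical gain up to a factor $O(\log n)$. Sufficiency requires an exponent close to one, while necessity holds for every exponent.

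The closest precedents for the first result are the necessity theorems for small-gain conditions [11], [12]. There, the uncertain blocks are chosen independently. Here all agents have the same nonlinearity, so two agents that meet must receive the same input. This constraint is also the main obstacle in the second result.

Kantorovich distances between the rows of a stochastic matrix are used in [13], and fixed points of the induced map on pseudometrics in [14]. The logarithmic gap and its attainment on expanders parallel the metric embedding results in [15], although our upper bound is proved differently. No result of [1] is used. In fact, the gain condition in its arXiv version is insufficient (Example 6.2).

Section II states the problem. Section III develops the comparison tool, and Section IV the reduction to one dimension. Section V determines the critical gain. Section VI gives examples, and Section VII concludes.

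## II. Preliminaries and Problem Statement

### A. Notations

Let $n\ge2$. We write $\mathcal M$ for the cone of pseudometrics on $\{1,\dots,n\}$, ordered entrywise, and $|d|=\max_{i,j}|d_{ij}|$. For a partition $\Pi$, the pseudometric $d^\Pi$ is $1$ between different blocks and $0$ within a block. The partition into singletons gives $d^\star$. For a pair $p=(i,j)$, put $\nabla_pf=f_i-f_j$. Define
$$\mathrm{Lip}(d)=\{f\in\mathbb R^n:|\nabla_pf|\le d_p\text{ for all }p\}.$$
Throughout,
$$\lambda=33\log_2n,\qquad \Lambda=16\lambda .$$
The numerical constants are not optimized.

### B. Graph Theory Notions

A weight $a_{ij}>0$ means that agent $i$ receives information from agent $j$. The Laplacian is given by $(Lf)_i=\sum_ja_{ij}(f_i-f_j)$. Let $\mathcal S$ be a nonempty family of Laplacians with $a_{ij}\ge0$ and $\sum_ja_{ij}\le\bar a$.

A *switching signal* is a piecewise constant map $L:[0,\infty)\to\mathcal S$ with finitely many switches on bounded intervals. The transition matrix $P(t,s)$ of $\dot f=-L(t)f$ is stochastic. In the induced maximum norm, it is $2\bar a$-Lipschitz in each argument, and $\|P(t,s)^{-1}\|\le e^{2\bar a(t-s)}$.

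### C. Problem Statement

The states $x_i$ lie in $\mathbb R^m$, equipped with an arbitrary norm, and satisfy
$$\dot x_i=\phi(t,x_i)+\beta\sum_{j}a_{ij}(t)\,\psi_\alpha(x_j-x_i),\qquad \psi_\alpha(z)=\max\{1,\|z\|^{\alpha-1}\}\,z. \tag{1}$$
Here $\beta>0$, $\alpha\in(0,1]$ and $\psi_\alpha(0)=0$. For $m=1$ and $\alpha<1$, this is the algorithm of [1]. For $\alpha=1$, the coupling is linear.

We call $\phi$ *$\gamma$-Lipschitz* if it is measurable in $t$, $\phi(\cdot,0)$ is locally bounded, and $\|\phi(t,z)-\phi(t,z')\|\le\gamma\|z-z'\|$. Solutions are understood in the Carathéodory sense and exist for all time. The disagreement is $\Delta(x)=\max_p\|\nabla_px\|$. We want the gains for which $\Delta(x(t))$ vanishes after a finite time, for every $\gamma$-Lipschitz $\phi$ and every switching signal.

**Lemma 2.1.** *Let $\beta=1$.*

*(a) Suppose that $x$ and $y$ have the same initial state and satisfy (1) with $\alpha=1$ and the same $\gamma$-Lipschitz $\phi$, up to additive errors that differ by at most $\eta$ at each agent. Then $\|x_i-y_i\|\le\eta Te^{\gamma T}$ on $[0,T]$.*

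*(b) Give $\mathbb R^m$ the maximum norm. Suppose that $\dot y=-Ly+w$, where $w$ is measurable and locally bounded, and $\|\nabla_pw\|\le\gamma\|\nabla_py\|+\eta$ for all $p$. Then some $\gamma$-Lipschitz $\phi$ satisfies $\|\phi(t,y_i)-w_i\|\le\eta$. For this $\phi$ and any $\alpha$, every solution of (1) starting at $y(0)$ satisfies $\|x_i-y_i\|\le(\eta+\bar a)Te^{\gamma T}$ on $[0,T]$.*

*Proof:* Since $P$ is stochastic, (a) follows from variation of constants and Gronwall's inequality. For (b), use McShane's formula [16] in each coordinate $c$:
$$\phi^c(t,z)=\min_k\{w_k^c(t)+\gamma\|z-y_k(t)\|\}.$$
This function is $\gamma$-Lipschitz, and $w_i^c-\eta\le\phi^c(t,y_i)\le w_i^c$. The last claim follows from (a) and $\|\psi_\alpha(z)-z\|\le1$. ∎

## III. A Lossless Stability Tool by Comparison

In this section $\alpha=\beta=1$. For a stochastic matrix $P$ and $d\in\mathcal M$, define
$$(W_Pd)_{ij}=\max_{f\in\mathrm{Lip}(d)}\big[(Pf)_i-(Pf)_j\big]=\min_\pi\sum_{k,l}\pi_{kl}d_{kl}. \tag{2}$$
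The minimum is over the couplings of rows $i$ and $j$ of $P$, and the equality is Kantorovich duality.

By (2), $W_P$ maps $\mathcal M$ into itself and is monotone, positively homogeneous and concave. It is jointly continuous in $(P,d)$ and nonexpansive for $|\cdot|$. Moreover, $W_Id=d$ and $W_{PQ}d\le W_PW_Qd$.

Write $W_{t,s}=W_{P(t,s)}$. The comparison equation is
$$D(t)=W_{t,0}d+\gamma\int_0^tW_{t,s}D(s)\,ds. \tag{3}$$
Picard iteration gives a unique continuous solution in $\mathcal M$. By monotonicity of the iteration, subsolutions lie below it and supersolutions above it.

**Theorem 3.1.** *For every switching signal, $d\in\mathcal M$, pair $p$ and time $t$,*
$$D_p(t)=\sup\|\nabla_px(t)\|.$$
*The supremum is over all $m$, all norms, all $\gamma$-Lipschitz $\phi$, and all solutions of (1) with $\alpha=\beta=1$ and $\|\nabla_qx(0)\|\le d_q$ for every $q$.*

*Proof:* Let $\rho_p(t)=\|\nabla_px(t)\|$. Apply a linear functional of norm one to
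$$\nabla_px(t)=\nabla_pP(t,r)x(r)+\int_r^t\nabla_pP(t,s)\big(\phi(s,x_k(s))\big)_k\,ds .$$
It sends $x(r)$ into $\mathrm{Lip}(\rho(r))$ and $(\phi(s,x_k(s)))_k$ into $\gamma\,\mathrm{Lip}(\rho(s))$. Hence
$$\rho(t)\le W_{t,r}\rho(r)+\gamma\int_r^tW_{t,s}\rho(s)\,ds. \tag{4}$$
Taking $r=0$ gives $\rho\le D$.

Conversely, fix $T,\eta>0$ and consider all curves
$$z(t)=P(t,0)f+\int_0^tP(t,s)w(s)\,ds,\qquad f\in\mathrm{Lip}(d),\quad w(s)\in\gamma\,\mathrm{Lip}(D(s)),$$
with $w$ measurable and $f_1=w_1=0$. Selecting maximizers in (2) measurably shows that $\max_z\nabla_pz(t)=D_p(t)$. The curves are uniformly bounded and uniformly Lipschitz on $[0,T]$. Thus finitely many of them attain all these maxima to within $\eta$.

Use those curves as the coordinates of a state $y$, with the maximum norm. Then $D_p-\eta\le\|\nabla_py\|\le D_p$, and the input of $y$ satisfies $\|\nabla_pw\|\le\gamma\|\nabla_py\|+\gamma\eta$. By Lemma 2.1, some $\gamma$-Lipschitz $\phi$ has a solution that starts at $y(0)$ and stays within $\gamma\eta Te^{\gamma T}$ of $y$. Let $\eta\to0$. ∎

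Let $\tau_\gamma(t)$ be the supremum of $|D(t)|$ over all switching signals, with $d=d^\star$. We write $D^\gamma$ when the dependence on $\gamma$ matters.

**Corollary 3.2.** *For $0\le r\le t$, $\delta\ge0$ and $c_0=\gamma+2\bar a$,*
$$\gamma\int_r^tW_{t,s}D(s)\,ds\le D(t)\le W_{t,r}D(r)+\gamma\int_r^tW_{t,s}D(s)\,ds, \tag{5}$$
$$|D(t)-D(r)|\le c_0\int_r^t|D(s)|\,ds, \tag{6}$$
$$D^{\gamma+\delta}(t)\ge e^{\delta t}D^\gamma(t). \tag{7}$$
*Moreover, $\tau_\gamma(t+s)\le\tau_\gamma(t)\tau_\gamma(s)$ and $\tau_\gamma(t)\le e^{\gamma t}$.*

*Proof:* The left side of (5) follows from (3), and the right side by taking suprema in (4). Each $\rho_p$ changes at a rate of at most $c_0|D|$, which gives (6). For (7), note that $e^{\delta t}x$ solves (1) with the dynamics $\delta z+e^{\delta t}\phi(t,e^{-\delta t}z)$. By Theorem 3.1, $\tau_\gamma(t)$ is the supremum of $\Delta(x(t))/\Delta(x(0))$, so it is submultiplicative. The last bound is Gronwall's inequality applied to (3). ∎

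Define the *tolerance* of the family $\mathcal S$ by
$$\Gamma(\mathcal S)=\sup\{\gamma>0:\tau_\gamma(T)<1\text{ for some }T\},\qquad\sup\varnothing=0 .$$
It depends only on the graphs. By Corollary 3.2, $\tau_\gamma$ decays exponentially when $\gamma<\Gamma$. A change of time scale gives $\Gamma(c\mathcal S)=c\,\Gamma(\mathcal S)$.

**Theorem 3.3.** *Let $\mathcal S=\{L\}$, where the graph has a directed spanning tree, and put*
$$\mathcal Rd=\int_0^\infty W_{e^{-tL}}\,d\;dt .$$
*Then $1/\Gamma$ is the largest eigenvalue of $\mathcal R$ on $\mathcal M$, and*
$$\Gamma=\min\{\gamma:\ \gamma\mathcal Rd\ge d\text{ for some }d\in\mathcal M\setminus\{0\}\}. \tag{8}$$

*Proof:* Write $W_t=W_{e^{-tL}}$. Since $|W_td^\star|$ decays exponentially, $\mathcal R$ is finite and continuous.

We use a standard perturbation from nonlinear Perron–Frobenius theory [17]. Brouwer's theorem on $\{d\in\mathcal M:\sum d_{ij}=1\}$ gives $d^\eta$ and $r_\eta$ with $\mathcal Rd^\eta+\eta d^\star=r_\eta d^\eta$. A subsequential limit as $\eta\to0$ gives an eigenvector with eigenvalue $r$. We have $r>0$ because $W_0$ is the identity.

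Suppose that $\gamma r<1$, and fix $\eta$ with $\vartheta=\gamma r_\eta<1$. Let $D$ solve (3) from $d^\star$, and put $g(t)=\max_{i\ne j}D_{ij}(t)/d^\eta_{ij}$. Then
$$D(t)\le W_td^\star+\gamma\int_0^tg(t-s)W_sd^\eta\,ds .$$
This gives $\sup_{[0,t]}g\le C+\vartheta\sup_{[0,t]}g$, so $g$ is bounded. It then gives $\limsup g\le\vartheta\limsup g$, so $g\to0$. Hence $\Gamma\ge1/r$.

Suppose next that $\gamma\mathcal Rd\ge d\ne0$. Since $W_{t+s}d\le|W_sd|\,W_td^\star$, a small $c>0$ satisfies
$$cd\le W_td^\star+\gamma\int_0^tW_s(cd)\,ds\qquad\text{for all }t .$$
Thus $D\ge cd$, and so $\gamma\ge\Gamma$. Applying this to the eigenvectors of $\mathcal R$ proves both claims. ∎

**Remark 3.4.** Since $\mathcal R$ is concave, testing a value of $\gamma$ in (8) is a convex feasibility problem in $\binom n2$ variables.

## IV. Reduction to the One-dimensional Case

The proof of Theorem 3.1 uses separate coordinates for different pairs and times. With scalar states, one trajectory must serve all of them, and an input that separates one pair may bring another pair together. We therefore superpose random inputs in decreasing order of size. Since $P$ is stochastic, the smaller inputs cannot undo a separation of a larger order. Two lemmas are needed first.

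**Lemma 4.1.** *Let $\Pi(s)$, $s\ge0$, be a measurable family of partitions. There is a random input $v(s)\in[-\frac12,\frac12]^n$, constant on the blocks of $\Pi(s)$, whose response $z(t)=\int_0^te^{-4(t-s)}P(t,s)v(s)\,ds$ satisfies*
$$\mathbb E\,|c+\nabla_pz(t)|^{-1/2}\le\min\{3|c|^{-1/2},\ 32n\kappa^{-5/2}\}$$
*for all $p$, $t$ and $c\in\mathbb R$. Here*
$$\kappa=\int_0^te^{-4(t-s)}(W_{t,s}d^{\Pi(s)})_p\,ds .$$

*Proof:* Let $Q(s)$ be the orthogonal projection that averages over the blocks of $\Pi(s)$. Take independent uniform variables $\xi_0\in[-1,1]$ and $\xi_{r,b}\in[-1,1]^n$, and set
$$v(s)=\frac{\xi_0}{4n}\,Q(s)\sum_{r=0}^\infty4^{-r}\sum_{b\in2^{-r}\mathbb Z,\ b\ge s}e^{-4(b-s)}P(b,s)^{\mathsf T}\xi_{r,b}.$$
The entries of $P^{\mathsf T}\xi_{r,b}$ are at most $n$ in modulus, and $\sum_r4^{-r}(1+2^r/4)<2$. Hence $|v_i|\le\frac12$.

For $\xi$ uniform on $[-1,1]$, direct integration gives $\mathbb E|c+c'\xi|^{-1/2}\le2|c'|^{-1/2}$. Distinguishing whether $|c'|\ge|c|/2$ shows that this expectation is also at most $3|c|^{-1/2}$. We have $\nabla_pz(t)=\xi_0X$ with $X$ independent of $\xi_0$, so the first bound follows.

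For the second bound, assume $\kappa>0$. Choose $r$ with $\kappa/4<2^{-r}\le\kappa/2$, and $b\in2^{-r}\mathbb Z$ with $0\le t-b<2^{-r}$. Let $g$ be the integrand defining $\kappa$. Then $\int_0^bg\ge\kappa/2$ and $\int_0^bg^{1/2}\le1/2$, so Hölder's inequality gives $\int_0^bg^2\ge\kappa^3/2$.

Define the row vector $\ell=e^{-4(t-b)}\nabla_pP(t,b)$ and the Gramian
$$G=\int_0^be^{-8(b-s)}P(b,s)Q(s)P(b,s)^{\mathsf T}ds .$$
By (2), $g(s)\le\frac{\sqrt n}2e^{-4(b-s)}\|\ell P(b,s)Q(s)\|_2$. Hence $\ell G\ell^{\mathsf T}\ge2\kappa^3/n$. Since $\|\ell\|_1\le2$, some entry of $\ell G$ has modulus at least $\kappa^3/n$.

The coefficient of $\xi_{r,b}$ in $X$ is $4^{-r}\ell G/(4n)$. One of the scalar variables in $X$ therefore has a coefficient of modulus at least $\kappa^5/(64n^2)$. Integrating over $\xi_0$ and then over this variable gives
$$\mathbb E|c+\xi_0X|^{-1/2}\le2\,\mathbb E|X|^{-1/2}\le32n\kappa^{-5/2}.\qquad∎$$

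**Lemma 4.2.** *Let $u\in\mathcal M$, let $P$ be stochastic, and let $p=(i,j)$. Let $\chi(\theta)$ be the least mass that a coupling of rows $i$ and $j$ puts on $\{(k,l):u_{kl}>\theta\}$. Then, for $\theta>0$,*
$$(W_Pu)_p\le\theta+3n\sum_{h\ge0}2^h\theta\,\chi(2^h\theta).$$

*Proof:* Let $f\in\mathrm{Lip}(u)$ and $\theta_h=2^h\theta$. Obtain $f^h$ by replacing $f$ with its minimum on each connected component of the graph $\{u_{kl}\le\theta_h\}$. Then $0\le f-f^0\le n\theta$ and $0\le f^h-f^{h+1}\le2n\theta_h$. For large $h$, $f^h$ is constant.

The function $f-f^0$ changes by at most $\theta$ across pairs with $u_{kl}\le\theta$. The coupling that attains $\chi(\theta)$ thus gives
$$\nabla_pP(f-f^0)\le\theta+n\theta\chi(\theta).$$
The function $f^h-f^{h+1}$ does not change across pairs with $u_{kl}\le\theta_h$, so
$$\nabla_pP(f^h-f^{h+1})\le2n\theta_h\chi(\theta_h).$$
Summing proves the lemma. ∎

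Fix a partition pseudometric $d$, a measurable set $E\subset[0,1]$ and $T\in(1,\infty]$. Consider the following version of (3), with $\gamma=1$, which is started on $E$ and receives no input after time $T$:
$$U(t)=1_E(t)\,d\quad(t\le1),\qquad U(t)=\int_0^{\min(t,T)}W_{t,s}U(s)\,ds\quad(t>1). \tag{9}$$
Call a state $x$ *$R$-separated on $E$* if $\|\nabla_pP(s,0)x\|\ge Rd_p$ for all $s\in E$ and all $p$.

**Proposition 4.3.** *Let $x\in\mathbb R^n$ be $e^4$-separated on $E$. There is a random scalar trajectory with $\bar x(0)=x$ and $\dot{\bar x}=-L\bar x+\bar w$, where $\bar w$ is measurable and locally bounded, such that for all $p$ and $t$:*

*(a) $|\nabla_p\bar w(t)|\le\Lambda|\nabla_p\bar x(t)|$;*

*(b) $\mathbb E\,|\nabla_p\bar x(t)|^{-1/4}\le2U_p(t)^{-\lambda}$ whenever $U_p(t)>0$;*

*(c) $\nabla_p\bar x(t)=e^{(\Lambda-4)(t-T)}\nabla_pP(t,T)\bar x(T)$ for $t\ge T$.*

*Proof:* Put $u(t)=e^{-4t}U(t)$, $B=n^3$ and $\epsilon=B^{-4}$. By Gronwall's inequality, $|u|\le1$.

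*Step 1: Construction.* Let $y^0(t)=e^{-4t}P(t,0)x$. Given $y^k$, for $s\le T$ let $\Pi_k(s)$ consist of the connected components of the graph $\{q:|\nabla_qy^k(s)|<\epsilon^k\}$. For $s>T$, let $\Pi_k(s)$ have one block. Apply Lemma 4.1 to $\Pi_k$ with fresh random variables, obtaining $v^k$ and $z^k$. Set
$$y^{k+1}=y^k+\tfrac14\epsilon^kz^k,\qquad y=\lim_ky^k,\qquad w=\tfrac14\sum_k\epsilon^kv^k .$$
These objects are jointly measurable in time and outcome, and $\dot y=-(L+4I)y+w$. Let $\mathcal F_k$ be generated by the variables used to construct $y^0,\dots,y^k$.

Let $K=K_p(t)\in\{0,1,\dots,\infty\}$ be the first $k$ with $|\nabla_py^k(t)|\ge\epsilon^k$. The later increments of $\nabla_py^k(t)$ sum to at most $\epsilon^K/2$ in modulus. Hence
$$|\nabla_py^k(t)|\ge\epsilon^K/2\quad(k\ge K),\qquad|\nabla_py(t)|\ge\epsilon^K/2. \tag{10}$$
For $k<K$ we have $\nabla_pv^k(t)=0$, so
$$|\nabla_pw(t)|\le\epsilon^K/2\le|\nabla_py(t)|. \tag{11}$$
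Within a block of $\Pi_k(t)$, $t\le T$, the values of $y^k(t)$ differ by less than $n\epsilon^k\le\epsilon^{k-1}/2$. Therefore (10) also gives
$$\Pi_k(t)\text{ separates }p\quad\text{if }k>K_p(t)\text{ and }t\le T. \tag{12}$$

We claim that
$$\mathbb E\,B^{K_p(t)}\le u_p(t)^{-\lambda}\quad\text{whenever }u_p(t)>0. \tag{13}$$
For $t\le1$, the separation hypothesis gives $K_p(t)=0$, so (13) holds. We prove (13) for all $(p,t)$ with $u_p(t)>2^{-N}$ by induction on $N$. The case $N=0$ is vacuous. Fix $p$ and $t>1$ with $u_0=u_p(t)>2^{-N}$.

*Step 2: Choice of a larger scale.* By (9),
$$u_0=\int_0^{\min(t,T)}e^{-4(t-s)}(W_{t,s}u(s))_p\,ds .$$
Let $\chi_s$ be the function of Lemma 4.2 for $u(s)$ and $P(t,s)$, and put
$$\mu_h=\int_0^{\min(t,T)}e^{-4(t-s)}\chi_s(2^hu_0)\,ds .$$
Applying that lemma at the scale $2u_0$ gives $u_0\le u_0/2+3nu_0\sum_{h\ge1}2^h\mu_h$. Hence some $h\ge1$ has
$$\mu_h\ge4^{-h}/(6n).$$
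Put $\theta=2^hu_0$. Let $\nu$ be the probability measure $\mu_h^{-1}e^{-4(t-s)}\chi_s(\theta)\,ds$ on $[0,\min(t,T)]$. These choices are deterministic.

*Step 3: A stopping stage.* Define
$$J(s)=\max\{K_q(s):u_q(s)>\theta\}.$$
The set is nonempty for $\nu$-almost every $s$. Since $\theta>2^{-N+1}$, the induction hypothesis gives $\mathbb EB^{J(s)}\le\frac12n^2\theta^{-\lambda}$.

Let $\sigma$ be the least $k$ with $\nu\{J<k\}\ge1/2$. It is a stopping time for $(\mathcal F_k)$. By its minimality, $B^\sigma\le2B\int B^Jd\nu$, and so
$$\mathbb EB^\sigma\le Bn^2\theta^{-\lambda}. \tag{14}$$
If $J(s)<\sigma$, then (12) shows that $\Pi_\sigma(s)$ separates every pair with $u_q(s)>\theta$. By (2), $(W_{t,s}d^{\Pi_\sigma(s)})_p\ge\chi_s(\theta)$ for such $s$. At stage $\sigma$, the number $\kappa$ in Lemma 4.1 is therefore at least $\mu_h/2$.

*Step 4: Closing the induction.* Use the second bound of Lemma 4.1 at stage $\sigma$, and the first bound at all later stages. For $r\ge1$, this gives
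$$\mathbb E\big[\,|\nabla_py^{\sigma+r}(t)|^{-1/2}\mid\mathcal F_\sigma\big]\le3^{r-1}A\,\epsilon^{-\sigma/2},$$
where
$$A=64n(2/\mu_h)^{5/2}\le2^{15+5h}n^4 .$$
If $K_p(t)>\sigma+r$, then $|\nabla_py^{\sigma+r}(t)|<\epsilon^{\sigma+r}$. By Markov's inequality, this event has conditional probability at most $A(3/B^2)^r$. The same bound holds for $r=0$, because $A\ge1$. Since $B\ge8$,
$$\mathbb E\big[B^{K_p(t)-\sigma}\mid\mathcal F_\sigma\big]\le1+AB\sum_{r\ge0}(3/B)^r\le2AB .$$
Together with (14), this yields
$$\mathbb EB^{K_p(t)}\le2^{16+5h}n^{12}\,2^{-h\lambda}u_0^{-\lambda}\le u_0^{-\lambda},$$
because $h\ge1$ and $\lambda\ge21+12\log_2n$. Thus (13) holds.

Finally, set $\bar x=e^{\Lambda t}y$, so that $\bar w=(\Lambda-4)\bar x+e^{\Lambda t}w$. Then (a) follows from (11). By (10), $|\nabla_py|^{-1/4}\le2B^{K_p}$, so (b) follows from (13) and $\Lambda=16\lambda$. Property (c) holds because $\nabla_pw=0$ after time $T$. ∎

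**Theorem 4.4.** *Let $\alpha=\beta=1$ and $\gamma>0$, and fix any switching signal. Suppose that $\Delta(x(t))$ is bounded along every solution of (1) with $m=1$ and a $\Lambda\gamma$-Lipschitz $\phi$. Then there is a constant $C$ such that*
$$\Delta(x(t))\le Ce^{-(\gamma-\gamma')t}\Delta(x(0))$$
*for every $\gamma'\in[0,\gamma)$, every dimension, every norm and every $\gamma'$-Lipschitz $\phi$.*

*Proof:* Rescale time so that $\gamma=1$. Let $D$ solve (3) from $d^\star$. By Theorem 3.1 and (7), it suffices to show that $D$ is bounded.

Precede the signal by one unit of time with $L=0$. In (9), take $d=d^\star$, $E=[0,1]$ and $T=\infty$. Then $U(1+t)=D(t)$. Apply Proposition 4.3 to $x=e^4(1,\dots,n)$.

If $D_p(t_k)\to\infty$ for some pair and some times $t_k$, then (b) and Fatou's lemma show that $\nabla_p\bar x$ is almost surely unbounded. By (a) and Lemma 2.1(b) with $\eta=0$, the curve $\bar x(1+\cdot)$ solves (1) for a scalar $\Lambda$-Lipschitz $\phi$. This contradicts the hypothesis. ∎

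## V. The Critical Gain Under a Directed Switching Interaction Graph

For $\alpha<1$, the coupling acts very strongly on small differences. An instability of the linear network that depends on such differences need not survive. The next lemma extracts a periodic instability that does survive. It is in the spirit of the Berger–Wang theorem for matrix products [18].

**Lemma 5.1.** *Suppose that $\Gamma(\mathcal S)<1$, and let $M>0$. There are a nonzero partition pseudometric $d$, a number $T\ge3$ and a $T$-periodic switching signal with the following property. For every $E\subset[0,1]$ of measure at least $1/2$, the solution of (9) satisfies $U\ge Md$ on $[T,T+1]$.*

*Proof:* Let $\Omega$ be the set of pairs $(P,D)$ such that:

- $P$ is a locally uniform limit of transition matrices of switching signals;
- $D:[0,\infty)\to\mathcal M$ is continuous, has $|D(0)|=1$, and satisfies (5) and (6) with $\gamma=1$.

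By the Arzelà–Ascoli theorem, $\Omega$ is compact under locally uniform convergence. It is closed under *shifts*, by which we mean moving the origin to a time where $D\ne0$ and renormalizing $D$. Call a pair *growing* if, for some $\delta>0$, $|D(t)|\ge e^{\delta t}$ for all $t$.

*Step 1: Growing pairs exist.* Choose $\delta>0$ with $\Gamma<1-3\delta$. By (7), $\tau_1(l)\ge e^{3\delta l}$. For each positive integer $l$, some signal thus has $|D(l)|\ge e^{2\delta l}$, with $D(0)=d^\star$.

Let $t_l$ minimize $e^{-\delta t}|D(t)|$ on $[0,l]$. Then $|D(t_l)|\le e^{\delta l}$, and (6) gives $|D(l)|\le e^{c_0(l-t_l)}|D(t_l)|$. Hence $l-t_l\to\infty$, and any limit of the shifts by $t_l$ is growing.

*Step 2: The zero pattern stabilizes.* For a pair in $\Omega$, let $V(t)$ be the span of $\mathrm{Lip}(D(t))$. It consists of the vectors $f$ with $\nabla_pf=0$ whenever $D_p(t)=0$.

If $D_p(t)=0$, then the left side of (5) and continuity give $(W_{t,s}D(s))_p=0$ for all $s\le t$. Therefore $P(t,s)V(s)\subset V(t)$. Since $P$ is invertible, $\dim V(t)$ is nondecreasing, hence constant after some time $t_0$. From then on, $V(t)=P(t,t_0)V(t_0)$ varies continuously among finitely many subspaces. It is therefore constant.

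*Step 3: All surviving distances become large together.* Choose a growing pair whose eventual subspace $V$ has the least dimension. Let $\delta$ be its growth constant, and let $d\ne0$ be the partition pseudometric of its eventual zero pattern.

Let $t_l$ minimize $e^{-\delta t/2}|D(t)|$ over $[l,\infty)$. A subsequence of the shifts by $t_l$ converges to a growing pair $(P',D')$ with $V'(t)\subset V$. By minimality, $V'(t)=V$ for large $t$. Hence $D'\ge2cd$ on some interval $[t^*,t^*+1]$, with $c>0$. For large $l$ in the subsequence,
$$D\ge c\,|D(t_l)|\,d\quad\text{on }[t_l+t^*,\,t_l+t^*+1],$$
and $|D(t_l)|\to\infty$.

After one fixed shift, we may thus assume that $V(t)=V$ for all $t\ge0$. Moreover, for every $M'$ there is $T\ge3$ with $D\ge M'd$ on $[T-1,T]$.

*Step 4: Closing the period.* Replace $P$ by the $T$-periodic extension of its restriction to $[0,T]$. It maps $V$ onto $V$. With $H=e^{4\bar a}$, the bound on $P^{-1}$ gives
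$$W_{t,r}d\le H\,W_{t,s}d\qquad(s\le r\le t,\ r-s\le2). \tag{15}$$
For $1<t\le T$, equations (9), (15) and (5) imply
$$U(t)\ge\frac{W_{t,1}d}{2H}+\int_1^tW_{t,s}U(s)\,ds,$$
$$D(t)\le|D(1)|\,W_{t,1}d+\int_1^tW_{t,s}D(s)\,ds .$$
By comparison, $U\ge D/(2H|D(1)|)$ on $(1,T]$.

For $t\in[T,T+1]$, keep only $s\in[T-1,T]$ in (9), and use (15) with $r=t$. This gives
$$U(t)\ge\frac{M'}{2H^2|D(1)|}\,d .$$
Choose $M'$ so that the coefficient is $M+1$. Finally, approximate $P$ on $[0,T]$ by the transition matrix of a switching signal, and extend that signal periodically. By Gronwall's inequality, a close enough approximation changes $U$ by at most $1$ on $[0,T+1]$, uniformly in $E$. ∎

We can now prove the main result.

**Theorem 5.2.** *Let $\mathcal S$ be any nonempty bounded family of Laplacians, let $\Gamma=\Gamma(\mathcal S)$, and let $\beta,\gamma>0$.*

*(i) If $\beta\Gamma>\gamma$, there is $\alpha_0<1$, depending only on $\mathcal S$ and $\gamma/\beta$, with the following property. For every $\alpha\in(\alpha_0,1)$, switching signal, dimension, norm and $\gamma$-Lipschitz $\phi$, every solution of (1) reaches consensus in finite time and stays there.*

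*(ii) If $\beta\Gamma<\gamma$, then for every $\alpha\in(0,1]$ there are a periodic switching signal, a finite $m$ and a $\phi$ that is $\gamma$-Lipschitz in the maximum norm, for which (1) has a solution with unbounded disagreement.*

*(iii) If $\Lambda\beta\Gamma<\gamma$, where $\Lambda=528\log_2n$, then the conclusion of (ii) holds with $m=1$.*

*Proof:* Rescaling time and absorbing $\beta$ into $\mathcal S$ preserves $\beta\Gamma/\gamma$. We may therefore take $\beta=1$ and normalize $\gamma$ as we wish.

*(i)* We treat an exponent close to one as a perturbation of the linear case, as in [19]. Choose $T$ with $\theta=\tau_\gamma(T)<1$. Put
$$\theta'=\frac{1+\theta}2,\qquad H=e^{\gamma T}+1,\qquad\omega=\max_{0\le v\le H}|v^\alpha-v| .$$
Choose $\alpha_0\in(0,1)$ so that $2\bar a\omega Te^{\gamma T}\le\theta'-\theta$ for all $\alpha\in(\alpha_0,1)$.

Suppose that $\Delta(x(t_0))\le R$ with $R>0$. Let $c=\max\{1,R^{\alpha-1}\}$ and $y(s)=x(t_0+s/c)/R$. Then $y$ obeys a system of the form (1), with another switching signal, $\gamma$-Lipschitz dynamics and the coupling function $\psi_\alpha(Rz)/(cR)$. This function is $z$ times a factor between $1$ and $\|z\|^{\alpha-1}$. It therefore differs from $z$ by at most $\omega$ when $\|z\|\le H$.

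Compare $y$ with the linearly coupled solution by Lemma 2.1(a). On $[0,T]$, as long as $\Delta(y)\le H$,
$$\Delta(y(s))\le\tau_\gamma(s)+\theta'-\theta<H .$$
The estimate thus holds on all of $[0,T]$. Hence $\Delta(x(t_0+T/c))\le\theta'R$, and $\Delta(x)\le HR$ in between.

Iterating from $R_0=\Delta(x(0))$ shows that consensus is reached by the time
$$T\sum_{k\ge0}\min\{1,(\theta'^kR_0)^{1-\alpha}\}<\infty .$$
After that time, the same estimate can be repeated with any fixed $R>0$. So $\Delta$ remains zero.

*(ii)* Take $\gamma=1$. Apply Lemma 5.1 with $M=5$, and let $U$ correspond to $E=[0,1]$. Fix $\eta>0$ with $\eta(1+2Te^T)\le1/2$.

As in Theorem 3.1, there are finitely many inputs $w^g(s)\in\mathrm{Lip}(U(s))$, $g=1,\dots,N$, vanishing after time $T$, whose responses $z^g(t)=\int_0^tP(t,s)w^g(s)\,ds$ satisfy
$$\max_g|\nabla_pz^g|\ge U_p-\eta\quad\text{on }(1,T+1].$$
Take $m=N(n+1)$, and split the coordinates into $N$ groups of size $n+1$.

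Let $x$ be $2R$-separated on $[0,1]$. In group $g$, the coordinate vectors $x^c\in\mathbb R^n$ satisfy a linear relation $\sum_c\zeta_cx^c=0$ with $\sum_c|\zeta_c|=1$. Define
$$y^c(t)=P(t,0)x^c+R\,\mathrm{sgn}(\zeta_c)\,z^g(t).$$
Then $\sum_c\zeta_cy^c=Rz^g$ in each group. Hence $\|\nabla_py\|\ge R(U_p-\eta)$ on $(1,T+1]$. The same bound holds on $[0,1]$, by the separation of $x$ and $|\nabla_pz^g|\le1$.

The input of $y$ has differences at most $RU_p\le\|\nabla_py\|+R\eta$. Lemma 2.1(b) gives a $1$-Lipschitz $\phi$ on $[0,T]$ and a solution of (1) from $x$ that ends within $(R\eta+\bar a)Te^T$ of $y(T)$.

By periodicity, $y(T+s)=P(s,0)y(T)$. The endpoint of the solution is therefore separated on $[0,1]$ with the constant
$$R(5-\eta)-2(R\eta+\bar a)Te^T\ge4R,$$
provided that $R\ge4\bar aTe^T$. Repeating the construction doubles the separation in each period. Since $d\ne0$, the disagreement is unbounded.

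To start the construction, let $n$ of the coordinate vectors form a large multiple of the identity matrix. This state is as separated as we wish, because the rows of $P(s,0)$ are distinct for all $s\in[0,1]$.

*(iii)* Take $\gamma=\Lambda$, so that $\Gamma<1$. Apply Lemma 5.1 with $M$ so large that
$$e^{-\Lambda}\big(M^\lambda/(2n^2)\big)^4\ge3e^4 .$$
Let $x\in\mathbb R^n$ be $e^4R$-separated on a set of measure at least $1/2$. Apply Proposition 4.3 to $x/R$. By (b), some outcome satisfies
$$\int_T^{T+1}\sum_{i<j,\ d_{ij}=1}|\bar x_i(t)-\bar x_j(t)|^{-1/4}\,dt\le n^2M^{-\lambda}.$$
On a set of times of measure at least $1/2$, the integrand is at most $2n^2M^{-\lambda}$. By (c) and periodicity, $R\bar x(T)$ is then $3e^4R$-separated on a set of measure at least $1/2$.

By (a) and Lemma 2.1(b), some scalar $\Lambda$-Lipschitz $\phi$ gives a solution of (1) from $x$ that ends within $\bar aTe^{\Lambda T}$ of $R\bar x(T)$. If $R\ge\bar aTe^{\Lambda T}$, this endpoint is $2e^4R$-separated on the same set. The separation again doubles in each period.

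For almost every $x\in\mathbb R^n$, Fubini's theorem shows that the entries of $P(s,0)x$ are distinct for almost every $s$. A large multiple of such an $x$ starts the construction. ∎

**Corollary 5.3.** *Fix a dimension $m\ge1$, a norm, an exponent $\alpha\in(0,1]$ and $\gamma>0$. Suppose that the gain $\beta$ keeps the disagreement bounded along every solution of (1), for all $\gamma$-Lipschitz $\phi$ and all periodic switching signals in $\mathcal S$. Then $\Lambda\beta\Gamma\ge\gamma$. Consequently, every gain above $\Lambda\beta$ gives finite-time consensus in all dimensions and norms under arbitrary switching, for exponents below and close enough to one.*

*Proof:* Choose a unit vector $v$ and a functional $\xi$ of norm one with $\xi(v)=1$. A scalar $\gamma$-Lipschitz $\varphi$ extends to the $\gamma$-Lipschitz map $\varphi(t,\xi(z))v$, and scalar solutions become solutions on the line $\mathbb Rv$. The claims now follow from parts (iii) and (i) of Theorem 5.2. ∎

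**Remark 5.4.** The destabilizing dynamics in (ii) and (iii) depend on time. The theorem does not decide the boundary case $\beta\Gamma=\gamma$, and it does not determine the critical gain for a prescribed small exponent.

## VI. Examples

**Example 6.1 (The logarithm is necessary).** By [20], there are infinitely many connected undirected $6$-regular graphs with girth at least $c\log n$ and second Laplacian eigenvalue $\lambda_2\ge6-2\sqrt5>1$. Take one of them, with unit weights.

First let $m=1$ and $\beta=\gamma$. The function $\mathcal V=\frac1{2n}\sum_{i<j}(x_i-x_j)^2$ satisfies
$$\dot{\mathcal V}\le-2\gamma(\lambda_2-1)\max\{1,\Delta^{\alpha-1}\}\,\mathcal V,\qquad\Delta\le2\sqrt{\mathcal V}.$$
All scalar $\gamma$-Lipschitz dynamics therefore reach consensus, in finite time if $\alpha<1$.

Next, let $h$ be the largest integer such that the girth exceeds $6h$, and assume $h\ge1$. Give $\mathbb R^n$ the $1$-norm. Let the $v$th coordinate of $x_i$ be $5^{-\mathrm{dist}(i,v)}$ if $\mathrm{dist}(i,v)\le h$, and zero otherwise. The vector $(Lx)_i$ is supported at distances $0$, $h$ and $h+1$ from $i$. These contribute $24/5$, $6/5$ and $6$ to its norm, so $\|(Lx)_i\|_1=12$.

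For $i\ne j$, we have $\|x_i-x_j\|_1\ge4h/5$. This is clear if $\mathrm{dist}(i,j)>2h$, since the supports are then disjoint. Otherwise, for each $k=1,\dots,h$, there are $5^k$ vertices at distance $k$ from $i$ in the directions away from $j$. By the girth condition, each is at distance at least $k+1$ from $j$. Each therefore contributes at least $\frac45\,5^{-k}$.

It follows that $\|\nabla_pLx\|_1\le(30/h)\|\nabla_px\|_1$. Embed the space linearly and isometrically into $\mathbb R^{2^n}$ with the maximum norm. By Lemma 2.1(b), $x$ is an equilibrium of (1), with $\alpha=\beta=1$, for some $(30/h)$-Lipschitz $\phi$. Hence
$$\Gamma\le30/h=O(1/\log n).$$
Thus $\Lambda$ cannot be replaced by $o(\log n)$ in Theorem 4.4 or in Theorem 5.2(iii).

**Example 6.2 (Three agents).** Let $a_{12}=a_{21}=a_{23}=1$, with all other weights zero. For $\alpha=\beta=1$, the distances $\rho_i=\|x_i-x_3\|$, $i=1,2$, satisfy
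$$\dot\rho\le\left(\gamma I-\begin{bmatrix}1&-1\\-1&2\end{bmatrix}\right)\rho ,$$
and equality is attained with $\phi(z)=\gamma z$. Hence $\Gamma=(3-\sqrt5)/2$, and the critical gain is about $2.618\gamma$.

The gain condition in the arXiv version of [1] allows every $\beta>2\gamma$ for this graph. However, for $\beta=\gamma/\Gamma$ and $\phi(z)=\gamma z$, the scalar state $(1+\sqrt5,\,2,\,0)$ is an equilibrium of (1) for every $\alpha$.

## VII. Conclusion

We gave a comparison equation that computes exactly the worst-case disagreement of a linearly coupled network over all time-varying Lipschitz dynamics, dimensions and norms. For any bounded family of directed graphs, its threshold $\Gamma$ gives the critical gain $\gamma/\Gamma$ for finite-time consensus over this class, when the exponent may be taken close to one. Restricting the dynamics to one dimension lowers the critical gain by at most a factor $O(\log n)$, and expanders attain this order.
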